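# Exact Gradient Inversion at Almost All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial-time guarantees for recovering a batch of real-valued inputs from one gradient use weights that are freshly sampled or chosen by the attacker. We remove this restriction for networks with skip connections and layer normalization, including transformers. If the width exceeds $2B$ and the activation is analytic and non-polynomial, then any $B$ distinct inputs (tokens, for a transformer) and their labels can be recovered exactly at almost every weight vector, and at every step of almost every training run. The algorithm consists of linear algebra and one $B\times B$ eigenvalue problem. The width does not depend on the input dimension, and for high-dimensional inputs it is optimal up to a factor of two. For residual MLPs we also prove polynomial noise tolerance after a small random perturbation of arbitrary weights, provided enough neurons are active.

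## 1 Introduction

In federated learning, a client shares the gradient of a private batch instead of the batch itself. Wang, Lee and Lei (2023) proved that this can fail to protect the data. For a two-layer network with Gaussian weights, they approximately recover $B\le\tilde O(d^{1/4})$ linearly independent inputs in $\mathbb R^d$ once the width $m$ is much larger than $d$. Their result leads to two questions.

**Question 1:** *Does the leakage persist once the model is trained?*

Their proof rests on Stein's lemma, so it needs Gaussian weights that are independent of the data. An honest server has such weights only in the first round. Afterwards the weights are a complicated function of the samples being protected. We give an attack that uses no distributional property of the weights and works in every round.

**Question 2:** *Is width proportional to $B$ enough, and can an attacker make use of depth?*

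Wang, Lee and Lei leave both points open, together with the effect of other architectures. We answer both affirmatively for normalized residual networks. A skip connection lets the attacker express the gradients of consecutive blocks in one common basis. Each normalization layer then reveals a quadratic form that the samples diagonalize, and two such forms determine the samples.

Our results are as follows.

- **Exact recovery at almost all weights.** Width $2B+1$ suffices for residual MLPs with at least three blocks and for transformers with at least two layers (Theorem 5.1). The inputs need only be distinct, so $B$ may exceed $d$. The guarantee holds throughout training, however far the weights move (Corollary 5.2).
- **A lower bound.** If $d>m$, recovery is impossible for $B>m$ at every depth and all weights (Proposition 5.3).
- **Noise tolerance.** For residual MLPs with linearly independent inputs and enough active neurons, the attack is polynomially stable at a small random perturbation of any weights. This includes ReLU and even the linear activation (Theorem 5.4).
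- **Plain networks.** Deep tanh networks with no skip connections or normalization can also be inverted exactly at almost all weights, at width $O(B^3)$ (Theorem 5.5).

## 2 Related Work

**Guarantees at random or chosen weights.** Liu et al. (2025) analyze the attack of Wang, Lee and Lei under several defenses, with error $\tilde O(B\sqrt{d/m})$ for random two-layer networks. A malicious server can isolate samples by designing the weights (Fowl et al., 2022; Boenisch et al., 2023). Shen et al. (2026) study a different observation, the trained parameters of a two-layer network with polynomial activation.

**Algebraic attacks.** For a single input, a layer's gradient can be inverted directly (Phong et al., 2018), and this can be repeated layer by layer (Zhu and Blaschko, 2021). Our final step is such a recursion. APRIL (Lu et al., 2022) multiplies weights by their gradients, as we do. It recovers one image when attention acts directly on the embedding, without normalization.

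For batches, Kariyappa et al. (2023) and SPEAR (Dimitrov et al., 2024) use the fact that a weight gradient reveals the span of the layer's inputs. We start from the same fact. SPEAR finds the right basis of this span from ReLU sparsity, in time exponential in $B$. Bakarsky et al. (2025) and Shariati and Alambardar Meybodi (2026) give faster attacks based on ReLU sparsity and evaluate them experimentally. DAGER (Petrov et al., 2024) recovers text by testing a finite vocabulary against the span.

Closest in spirit are Kalikman et al. (2026) and Bouros and Liavas (2026), who combine spans from several layers in a nonconvex objective. We know of no earlier polynomial-time guarantee for batches of real-valued inputs at generic weights.

**Simultaneous diagonalization and smoothed analysis.** Our eigenvalue step is Jennrich's method (Harshman, 1970; Leurgans et al., 1993). The perturbation model is that of Spielman and Teng (2004). We use leave-one-out distances as in Bhaskara et al. (2014) and Gaussian conditioning as in Bolthausen (2014). The new ingredient is the extraction of two jointly diagonalizable matrices from backpropagation.

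## 3 Preliminaries

**Notation:** For a matrix $A$, we write $A^\dagger$ for its pseudoinverse, $P_A$ for the orthogonal projector onto its column space, and $P_A^\perp=I-P_A$. We use the same symbols for projectors onto subspaces. The $j$-th largest singular value is $\pi_j(A)$, and $\pi(A)=\min_{\|\alpha\|=1}\|A\alpha\|$. Columns are in lower case, so $u_{l,i}$ and $\delta_{l,i}$ are the $i$-th columns of $U_l$ and $\Delta_l$. The entrywise product is $\circ$. If two subspaces satisfy $\mathcal S\cap\mathcal T=\{0\}$, then
$$\Pi(\mathcal S,\mathcal T):=(P_{\mathcal T}^\perp P_{\mathcal S})^\dagger$$
is the identity on $\mathcal S$ and zero on $\mathcal T$.

**Setup:** Let $X=[x_1,\dots,x_B]\in\mathbb R^{d\times B}$. Fix $\varepsilon>0$, and define the normalization $N(u)=\rho(u)u$ with $\rho(u)=(\|u\|^2+\varepsilon)^{-1/2}$. It acts on matrices column by column. A network of width $m$ with $L$ blocks computes
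$$H_0=\begin{bmatrix}X\\ \mathbf 1^\top\end{bmatrix},\qquad U_1=V_0H_0\in\mathbb R^{m\times B},$$
and then, for $l=1,\dots,L$,
$$Z_l=W_lN(U_l),\qquad H_l=\begin{bmatrix}\varphi_l(Z_l+b_l\mathbf 1^\top)\\ \mathbf 1^\top\end{bmatrix},\qquad U_{l+1}=U_l+V_lH_l.$$
The last column of each $V_l$ is a bias. The outputs are $o_i=a^\top N(u_{L+1,i})+a_0$, and $\Theta$ is the vector of all parameters. We consider two architectures.

- *Residual MLP.* Each $\varphi_l$ applies an activation $\sigma$ to $p$ hidden neurons. The prediction for $x_i$ is $o_i$.
- *Transformer.* Each $x_i$ is a token, consisting of real features and a one-hot position. The $B$ tokens are partitioned into sequences, and the prediction for a sequence is the mean of its $o_i$. Even blocks are MLP blocks as above. In an odd block, column $i$ of $Z_l+b_l\mathbf 1^\top$ consists of $\mathsf q_i,\mathsf k_i,\mathsf v_i\in\mathbb R^m$, split into heads of dimension at least two. In each head, $\varphi_l$ returns the average of the $\mathsf v_j$ over the sequence containing $i$, with weights proportional to $\exp\langle\mathsf q_i,\mathsf k_j\rangle$.

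The loss $\mathcal L$ is half the sum of the squared differences between predictions and labels. The attacker knows the architecture and $\Theta$, and observes $G=\nabla_\Theta\mathcal L$ once. We write $\nabla_{W_l}$ and $\nabla_{V_l}$ for the blocks of $G$.

## 4 Method

### 4.1 Identities from Backpropagation

Let $E_l=\partial\mathcal L/\partial U_l$ and $\Delta_l=\partial\mathcal L/\partial Z_l$. With $\rho_{l,i}=\rho(u_{l,i})$, define
$$R_l=\operatorname{diag}(\rho_{l,i}),\qquad F_l=V_lH_l,\qquad D_l=W_l^\top\Delta_lR_l,$$
$$C_l=\operatorname{diag}(c_{l,i}),\qquad c_{l,i}=\rho_{l,i}^2\langle z_{l,i},\delta_{l,i}\rangle.$$
The observed matrices are $\nabla_{W_l}=\Delta_lR_lU_l^\top$ and $\nabla_{V_l}=E_{l+1}H_l^\top$. Hence
$$W_l^\top\nabla_{W_l}=D_lU_l^\top,\qquad \nabla_{V_l}V_l^\top=E_{l+1}F_l^\top.\tag{4.1}$$
The Jacobian of $N$ is $\rho I-\rho^3uu^\top$, so the forward and backward passes satisfy
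$$U_{l+1}=U_l+F_l,\tag{4.2}$$
$$E_l=E_{l+1}+D_l-U_lC_l.\tag{4.3}$$
Equation (4.3) also holds for $l=L+1$ if we set $W_{L+1}=a^\top$, $Z_{L+1}=a^\top N(U_{L+1})$, $E_{L+2}=0$ and $\Delta_{L+1}=r^\top$, where $r_i=\partial\mathcal L/\partial o_i$.

### 4.2 Separating the Samples

The gradient reveals column spaces. A basis of the column space of $U_{k+1}$ has the form $U_{k+1}S$ for an unknown invertible $S$, and the task is to find $S$.

When $m\ge2B$, the column spaces of $U_k$ and $F_k$ typically meet only at zero. By (4.2), we can then split $U_{k+1}S$ into $U_kS$ and $F_kS$, *with the same $S$*. Now (4.1) gives $E_{k+1}S^{-\top}$, $D_kS^{-\top}$ and $D_{k+1}S^{-\top}$.

Splitting (4.3) in the same way isolates its last term, at both $l=k$ and $l=k+1$. This produces $S^{-1}C_kS^{-\top}$ and $S^{-1}C_{k+1}S^{-\top}$. Since $C_k$ and $C_{k+1}$ are diagonal, one eigenvalue problem finds $S$.

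**Algorithm 1** (input: $\Theta$, $G$, and a block index $2\le k\le L-1$)

1. **Subspaces.** Let $\mathcal U,\mathcal U',\mathcal F$ be the row spaces of $\nabla_{W_k}$, $\nabla_{W_{k+1}}$, $\nabla_{V_k}V_k^\top$. Let $\mathcal E,\mathcal E'$ be the column spaces of $\nabla_{V_{k-1}}$, $\nabla_{V_{k+1}}$.
2. **Common basis.** Take an orthonormal basis $Y'$ of $\mathcal U'$. Set $Y=\Pi(\mathcal U,\mathcal F)Y'$ and
$$\hat E=\nabla_{V_k}V_k^\top\big((Y'-Y)^\dagger\big)^\top,\quad \hat D=W_k^\top\nabla_{W_k}(Y^\dagger)^\top,\quad \hat D'=W_{k+1}^\top\nabla_{W_{k+1}}(Y'^\dagger)^\top.$$
3. **Two quadratic forms.** Set
$$M=Y^\dagger\,\Pi(\mathcal U,\mathcal E)(\hat D+\hat E),\qquad M'=Y'^\dagger\,\Pi(\mathcal U',\mathcal E')(\hat D'-\hat E).$$
4. **Diagonalization.** Let $w$ be $\hat E^\dagger$ times the last column of $\nabla_{V_k}$. Let the columns of $T$ be the eigenvectors of $MM'^{-1}$, scaled so that $w^\top T=\mathbf 1^\top$. Set $U_{k+1}=Y'T$ and $E_{k+1}=\hat ET^{-\top}$.
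5. **Descent.** For $l=k,\dots,1$, set $H_l^\top=E_{l+1}^\dagger\nabla_{V_l}$ and $U_l=U_{l+1}-V_lH_l$. Obtain $E_l$ by backpropagating $E_{l+1}$ through block $l$.
6. **Output.** Read $X$ from $H_0^\top=E_1^\dagger\nabla_{V_0}$. Compute the prediction involving $x_i$ and its gradient $j_i$ with respect to $u_{1,i}$. The label is that prediction minus $\langle e_{1,i},j_i\rangle/\|j_i\|^2$.

The algorithm uses polynomially many arithmetic operations and one $B\times B$ eigendecomposition. The batch size is $\dim\mathcal U$, so it need not be known.

### 4.3 Transformers

For transformers we take $k=3$. Backpropagating through attention requires the partition into sequences, which we find as soon as step 5 has produced $H_3$ and $U_3$. At that point we know $\mathsf q_i,\mathsf k_i,\mathsf v_i$ and the attention outputs $\mathsf h_i$ of block 3. Let $A_i\in\mathbb R^{m\times B}$ be the matrix whose $j$-th column is, head by head,
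$$\exp(\langle\mathsf q_i,\mathsf k_j\rangle)\,(\mathsf v_j-\mathsf h_i).\tag{4.4}$$
By the definition of attention, the indicator vector of the sequence containing $i$ lies in the kernel of $A_i$. We show that it spans the kernel at almost all weights.

## 5 Theoretical Analysis

"Almost every" refers to Lebesgue measure. Recovery is always up to the order of the batch.

**Theorem 5.1 (Main theorem).** *Let $\sigma$ be real-analytic on $\mathbb R$ and not a polynomial. Let $m\ge2B+1$ and $p\ge2B$. Fix any $d$, any pairwise distinct $x_1,\dots,x_B\in\mathbb R^d$ and any labels. For almost every $\Theta$, Algorithm 1 returns all inputs and labels exactly in each of the following cases:*

1. *a residual MLP with $L\ge3$, using $k=2$;*
2. *a transformer with $L\ge4$, using $k=3$. In this case it also returns the partition into sequences.*

The theorem covers GELU, SiLU, softplus, tanh and sigmoid.

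**Remark 1.** Theorem 5.1 also holds for the usual LayerNorm, with $m\ge2B+2$. Centering restricts the network to the hyperplane $\mathbf 1^\perp$. A gain $\gamma$ and shift $\beta$ are absorbed by replacing $(W_l,b_l)$ with $(W_l\operatorname{diag}(\gamma),\,b_l+W_l\beta)$. The gradient of the new weight matrix is $(\nabla_{W_l}-\nabla_{b_l}\beta^\top)\operatorname{diag}(\gamma)^{-1}$. This change of parameters is polynomial and surjective, so the exceptional set remains null.

The exceptional set depends on the batch, and so do trained weights. Training nevertheless avoids it. Call a training procedure *analytic* if each iterate $\Theta_t$ is a real-analytic function of the initialization $\Theta_0$ and the learning rate $\eta\in\mathbb R$, with $\Theta_t=\Theta_0$ when $\eta=0$. For any fixed schedule of batches, this includes SGD, momentum, weight decay, federated averaging, and Adam with its stabilizing constant inside the square root.

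**Corollary 5.2.** *Fix a network as in Theorem 5.1, a finite training set and an analytic training procedure. For all but countably many $\eta$, and for almost every $\Theta_0$, the following holds. At every step $t$, Algorithm 1 recovers every batch of training data that satisfies the hypotheses of Theorem 5.1 from its gradient at $\Theta_t$.*

**Proposition 5.3.** *Suppose $d>m$ and $B>m$. For every $L$ and every $\Theta$, each batch shares its gradient with infinitely many other batches.*

*Proof.* Choose $v\ne0$ with $V_0\binom v0=0$, and $\alpha\ne0$ with $E_1\alpha=0$. Replace $X$ by $X+tv\alpha^\top$ and keep the labels. Then $U_1$ is unchanged, and so is everything computed from it. The remaining block $\nabla_{V_0}$ changes by $tE_1\alpha\,(v^\top,0)=0$. ∎

For transformers, $d$ in Proposition 5.3 counts only the feature coordinates.

We turn to noise. The center $\bar\Theta$ below is arbitrary and may have been trained on the batch itself.

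**Assumption 5.1.** The network is a residual MLP with $L\ge3$ and $m\ge3B$. For some $K\ge2$, we have $d,m,p\le K$ and $1/K\le\varepsilon\le1$, and:

- **Data:** $\pi(X)\ge1/K$, and $X$ and the label vector have norm at most $K$.
- **Activation:** $|\sigma(0)|\le K$, $\sigma$ is $K$-Lipschitz, and $\sigma'$ is $K$-Lipschitz on each side of zero. On some open interval $I$, $\sigma$ increases with slope at least $1/K$.
- **Weights:** $\Theta=\bar\Theta+s\Gamma$, where $\|\bar\Theta\|\le K$, $1/K\le s\le1$, and $\Gamma$ is standard Gaussian.

Let $\Omega$ be the event that, for every block $l$ and sample $i$, at least $2B$ coordinates of $z_{l,i}+b_l$ lie in $I$.

On a noisy gradient, we give Algorithm 1 the value of $B$. It truncates each matrix to rank $B$ before taking a row space, column space or pseudoinverse.

**Theorem 5.4.** *Under Assumption 5.1, there is an exponent $\gamma=\gamma(L)$ such that the following holds with probability at least $\mathbb P(\Omega)-1/K$. Given any $\tilde G$ with $\|\tilde G-G\|\le K^{-\gamma}$, Algorithm 1 with $k=2$ recovers every input and label with error at most $K^\gamma\|\tilde G-G\|$.*

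At fixed depth, $O(\log(K/\nu))$ bits per gradient entry therefore suffice for accuracy $\nu$.

**Remark 2.** For LeakyReLU and the identity, take $I=\mathbb R$. Then $\Omega$ always holds if $p\ge2B$. For ReLU, GELU and SiLU, take $I=(0,\infty)$, so that $\Omega$ asks for $2B$ active neurons per sample and block. At Gaussian initialization ($\bar\Theta=0$) with $p\ge8B$, Hoeffding's inequality gives $\mathbb P(\Omega)\ge1-BLe^{-p/8}$.

Finally, random weights are also unnecessary for the plain deep networks considered by Wang, Lee and Lei.

**Theorem 5.5.** *Consider a fully connected tanh network with biases, a scalar output and at least two hidden layers, all of width $m\ge B^2(B+1)/2+2B$. Fix $B$ linearly independent inputs and any labels. For almost every $\Theta$, a randomized algorithm recovers the batch exactly with probability one, using polynomially many arithmetic operations and one eigendecomposition. The analogue of Corollary 5.2 holds.*

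### 5.1 Proof Sketch

Call the network and batch *nondegenerate at block $k$* if:

- **(a)** $H_{k-1},H_{k+1},\Delta_k,\Delta_{k+1}$ and $E_1,\dots,E_{k+1}$ have rank $B$;
- **(b)** $[U_k,U_{k+1}]$, $[U_k,E_k]$ and $[U_{k+1},E_{k+2}]$ have rank $2B$;
- **(c)** the numbers $c_{k+1,i}$ and $c_{k,i}c_{k+1,j}-c_{k,j}c_{k+1,i}$, for $i\ne j$, are nonzero.

**Proposition 5.6.** *Under (a)–(c), Algorithm 1 is exact. For transformers we also require that each $A_i$ in (4.4) has rank $B-1$.*

The main work is to verify (a)–(c). These conditions involve both passes through the network, and the two passes share their weights. However, the forward pass sees each weight matrix only on a subspace of dimension at most $B$. We use the rest of the matrix to move the backward pass while the forward pass stays fixed.

For the quantitative statement, let $\kappa$ be the smallest number at least $K$ that bounds:

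- the norms of $\Theta$ and of all $U_l,H_l,Z_l,E_l,\Delta_l,C_l,R_l^{\pm1}$;
- $1/\pi(A)$ for each matrix $A$ in (a) and (b), with $k=2$;
- $1/|t|$ for each number $t$ in (c) and each pre-activation $t$.

**Proposition 5.7.** *Consider a residual MLP with $\Theta=\bar\Theta+s\Gamma$ and $s>0$.*

1. *Under Assumption 5.1, $\kappa\le K^{O_L(1)}$ with probability at least $\mathbb P(\Omega)-1/K$.*
2. *Let $L=3$ and $m>2B$, and let the inputs be distinct. Each block may have its own hidden width, at least $2B$. Each activation is analytic and non-polynomial, except that the second may be the identity. The loss is any analytic function of $o$ with no identically zero partial derivative. Then (a)–(c) hold at block 2 almost surely.*

Conditions (a)–(c) say that one analytic function of $\Theta$ is nonzero. Part 2 supplies a point where it is nonzero, which gives Theorem 5.1. Part 1 and matrix perturbation bounds give Theorem 5.4. The appendices contain the full proofs.

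## 6 Conclusion and More Discussions

One gradient of a normalized residual network reveals any batch of distinct inputs smaller than half the width, at almost all weights and throughout training.

### 6.1 Discussions

**On the role of depth.** Wang, Lee and Lei observe that a quadratic two-layer network reveals a single reweighted covariance matrix, which does not identify the samples. Our algorithm extracts two such matrices for the same hidden vectors:
$$YMY^\top=\sum_ic_{k,i}u_{k,i}u_{k,i}^\top,\qquad YM'Y^\top=\sum_ic_{k+1,i}u_{k,i}u_{k,i}^\top.$$
The layer index plays the part of the third tensor mode. These are exact identities, so no width is spent on averaging out sampling error.

**On defenses.** Steps 1–4 never evaluate the activation or the loss. By Theorem 5.4, even linear blocks leak the batch. Per-sample clipping in a residual MLP does not protect the inputs either. It multiplies every $e_{l,i}$, $\delta_{l,i}$ and $c_{l,i}$ by a positive factor depending only on $i$, which preserves (4.1)–(4.3) and (a)–(c).

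**On limitations.** Theorems 5.1 and 5.5 and Corollary 5.2 concern exact arithmetic. We prove a condition number bound only for perturbed residual MLPs, and its exponent is not optimized. It says nothing about the noise levels used for differential privacy. For transformers, $B$ counts all tokens in the batch. We have not run experiments.

### 6.2 Future Work

The range $m/2\le B\le m$ remains open. When $d\le m$, Proposition 5.3 does not apply, and depth might allow efficient recovery beyond $B=m$ at generic weights. It would also be useful to bound $\kappa$ for transformers and along unperturbed training runs.

## References

- A. Bakarsky, D. Dimitrov, M. Baader, M. Vechev. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200, 2025.
- A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
- F. Boenisch et al. When the curious abandon honesty: Federated learning is not private. EuroS&P, 2023.
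- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- K. Bouros, A. Liavas. Gradient inversion through linear and affine subspace constraints. arXiv:2611.13976, 2026.
- D. Dimitrov, M. Baader, M. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.
- L. Fowl et al. Robbing the fed: Directly obtaining private data in federated learning with modified models. ICLR, 2022.
- R. Harshman. Foundations of the PARAFAC procedure. UCLA Working Papers in Phonetics, 1970.
- W. Kalikman, I. Petrov, D. Dimitrov, M. Vechev. TIGER: Inverting transformer gradients via embedding-subspace distance optimization. arXiv:2606.18312, 2026.
- S. Kariyappa et al. Cocktail party attack. ICML, 2023.
- S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl., 1993.
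- S. Liu, Z. Wang, Y. Chen, Q. Lei. Data reconstruction attacks and defenses: A systematic evaluation. AISTATS, 2025.
- J. Lu et al. APRIL: Finding the Achilles' heel on privacy for vision transformers. CVPR, 2022.
- I. Petrov et al. DAGER: Exact gradient inversion for large language models. NeurIPS, 2024.
- L. T. Phong et al. Privacy-preserving deep learning via additively homomorphic encryption. IEEE TIFS, 2018.
- S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659, 2026.
- Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
- G. W. Stewart, J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.
- Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023. arXiv:2212.03714.
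- J. Zhu, M. Blaschko. R-GAP: Recursive gradient attack on privacy. ICLR, 2021.

## A Proofs

### A.1 Correctness of the Algorithm

*Proof of Proposition 5.6.* By (a), the spaces $\mathcal U,\mathcal U',\mathcal F,\mathcal E,\mathcal E'$ are the column spaces of $U_k,U_{k+1},F_k,E_k,E_{k+2}$. By (b) and (4.2), each has dimension $B$, and
$$\mathcal U\cap\mathcal F=\mathcal U\cap\mathcal E=\mathcal U'\cap\mathcal E'=\{0\}.$$

Let $Y'=U_{k+1}S$ be any basis of $\mathcal U'$. Equation (4.2) gives $Y=U_kS$ and $Y'-Y=F_kS$. If $A$ has full column rank, then $A^\top((AS)^\dagger)^\top=S^{-\top}$. So (4.1) gives
$$\hat E=E_{k+1}S^{-\top},\qquad\hat D=D_kS^{-\top},\qquad\hat D'=D_{k+1}S^{-\top}.$$
By (4.3) at $l=k$ and $l=k+1$,
$$\hat D+\hat E=(U_kC_k+E_k)S^{-\top},\qquad\hat D'-\hat E=(U_{k+1}C_{k+1}-E_{k+2})S^{-\top}.$$
The projections in step 3 remove $E_k$ and $E_{k+2}$. Therefore
$$M=S^{-1}C_kS^{-\top},\qquad M'=S^{-1}C_{k+1}S^{-\top},\qquad MM'^{-1}=S^{-1}C_kC_{k+1}^{-1}S.$$

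By (c), the eigenvalues are distinct, so the eigenvectors are multiples of the columns of $S^{-1}$. The last column of $\nabla_{V_k}$ is $E_{k+1}\mathbf 1$, so $w=S^\top\mathbf 1$ and $w^\top S^{-1}=\mathbf 1^\top$. Thus $T=S^{-1}$ after reordering the batch, and step 4 is correct.

The formulas for $H_k,\dots,H_0$ hold because $E_{k+1},\dots,E_1$ have rank $B$. For transformers, the one-dimensional kernels of the $A_i$ give the partition before it is needed. Finally, $e_{1,i}$ equals $j_i$ times the difference between prediction and label. Since $e_{1,i}\ne0$, also $j_i\ne0$, and step 6 returns the label. ∎

### A.2 Four Lemmas

**Lemma A.1.** *Let $\zeta$ be a standard Gaussian vector, and let $\tau=\max(\|\mu\|,\|A\|)>0$. Then $\mathbb P(\|\mu+A\zeta\|\le t\tau)\le2t$.*

*Proof.* We may assume $t\le1/2$. If $\tau=\|A\|$, project onto the top left singular vector of $A$. This gives a Gaussian with standard deviation $\tau$, and the probability is at most $t$.

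Otherwise, project onto $\mu/\|\mu\|$. The result is either the constant $\tau$ or $\tau(1+g/\lambda)$, with $g\sim\mathcal N(0,1)$ and $\lambda>0$. In the second case,
$$\mathbb P(|g+\lambda|\le t\lambda)\le2t\lambda e^{-\lambda^2/8}/\sqrt{2\pi}\le t.\qquad∎$$

**Lemma A.2.** *Let $\Gamma$ be a standard Gaussian matrix, and let $Y$ have columns $y_i=\mu_i+A_i\Gamma q_i$ for $i\le B$. Suppose $\pi([q_1,\dots,q_B])\ge\alpha>0$ and $\pi_B(A_i)\ge\beta>0$ for all $i$. Then*
$$\mathbb P\big(\pi(Y)\le t\alpha\beta/\sqrt B\big)\le2Bt.$$

*Proof.* Condition on $\Gamma q_j$ for all $j\ne i$. Then $\Gamma q_i$ is a fixed vector plus $\alpha_i\zeta$, where $\zeta$ is standard Gaussian and $\alpha_i\ge\alpha$ is the distance from $q_i$ to the span of the other $q_j$.

Let $P$ project onto the orthogonal complement of the other $y_j$. Since $I-P$ has rank less than $B$, we have $\|PA_i\|\ge\beta$. By Lemma A.1, $\|Py_i\|\le t\alpha\beta$ with probability at most $2t$. Finally, $\pi(Y)$ is at least $B^{-1/2}$ times the smallest distance from a column of $Y$ to the span of the others. A union bound finishes the proof. ∎

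**Lemma A.3.** *If $\pi(A)$ and $\pi(P_A^\perp A')$ are positive, then*
$$\frac1{\pi([A,A'])}\le\frac1{\pi(A)}+\frac{1+\|A'\|/\pi(A)}{\pi(P_A^\perp A')}.$$

*Proof.* For $y=A\alpha+A'\alpha'$, we have $\pi(P_A^\perp A')\|\alpha'\|\le\|y\|$ and $\pi(A)\|\alpha\|\le\|y\|+\|A'\|\|\alpha'\|$. Add the resulting bounds on $\|\alpha\|$ and $\|\alpha'\|$. ∎

We repeatedly use that a nonzero real-analytic function on $\mathbb R^n$ has a null zero set, which is countable when $n=1$.

**Lemma A.4.** *Let $\sigma$ be analytic and non-polynomial, and let $Q$ have $B$ distinct columns. If $W$ has at least $B$ rows, then $\sigma(WQ+b\mathbf 1^\top)$ has rank $B$ for almost every $(W,b)$.*

*Proof.* Suppose $\sum_i\alpha_i\sigma(\langle w,q_i\rangle+\beta)=0$ for all $(w,\beta)$. Choose $w_0$ such that the numbers $t_i=\langle w_0,q_i\rangle$ are distinct. Differentiating $n$ times along $w_0$ at $w=0$ gives $\sigma^{(n)}(\beta)\sum_i\alpha_it_i^n=0$. No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant gives $\alpha=0$.

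The $B$ functions of $(w,\beta)$ are therefore linearly independent, and their evaluation matrix at some $B$ points is nonsingular. Hence a $B\times B$ minor is a nonzero analytic function of $(W,b)$. ∎

### A.3 Nondegeneracy

*Proof of Proposition 5.7.* We prove both parts together, using the following terms.

In part 1, a random variable $\xi\ge0$ is *large* if for every $\alpha$ there is $\beta=\beta(\alpha,L)$ such that
$$\mathbb P(\Omega\cap\{\xi<K^{-\beta}\})\le K^{-\alpha}.$$
It is *tame* if $1/\xi$ is large. In part 2, large means almost surely positive and tame means almost surely finite. In both parts, a matrix $A$ is *good* if $\pi(A)$ is large.

A product of boundedly many large variables is large. So is the minimum of $K^{O(1)}$ variables that are large with the same exponents. The norms of the weights are tame by Gaussian tail bounds. Hence the norms of all matrices in the two passes are tame, and each $\rho_{l,i}$ is both large and tame. We apply Lemmas A.1 and A.2 conditionally: if their parameters are large, then so is the quantity they bound.

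Every pre-activation is large in absolute value, by the Gaussian perturbation of $b_l$. In part 2, the derivative of each activation has countably many zeros, so it is almost surely nonzero at every pre-activation. Define
$$\Sigma_{l,i}=\big[\operatorname{diag}\sigma'(z_{l,i}+b_l),\ 0\big],\qquad\text{so that}\qquad\delta_{l,i}=\Sigma_{l,i}V_l^\top e_{l+1,i}.$$
In both parts, $\pi_{2B}(\Sigma_{l,i})$ is large.

**Step 1: the forward pass.** We first show that *if $U_l$ is good, then $H_l$ is good*. In part 2 this follows from Lemma A.4, or from Lemma A.2 for the identity activation.

In part 1, fix $i$. Condition on the earlier blocks, on $b_l$, and on $z_{l,j}$ for $j\ne i$. The coordinates of $z_{l,i}+b_l$ are then independent Gaussians with a common standard deviation $v\ge s\,\pi(N(U_l))$, which is large. Fix $\theta\in(0,1)$, and call a coordinate rare if its probability of lying in $I$ is below $\theta$. With probability at least $1-p\theta$, no rare coordinate lies in $I$.

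Condition further on the set $J$ of coordinates lying in $I$. Suppose that $|J|\ge B$ and that $J$ contains no rare coordinate. The coordinates remain independent, and each entry of $h_{l,i}$ indexed by $J$ has density at most $K/(v\theta)$. Some unit vector supported on $J$ is orthogonal to the other $B-1$ columns of $H_l$, and one of its entries has size at least $p^{-1/2}$. Projecting onto this vector gives, under the first conditioning,
$$\mathbb P\big(\Omega,\ \operatorname{dist}(h_{l,i},\operatorname{span}_{j\ne i}h_{l,j})\le t\big)\le p\theta+\frac{2tK\sqrt p}{v\theta}.$$
Choose $\theta$, and then $t$, to be sufficiently small powers of $1/K$. Each distance is then large, so $H_l$ is good.

Next, *if $H_l$ is good, then $P_{U_l}^\perp U_{l+1}$ is good*. Indeed, $P_{U_l}^\perp U_{l+1}=P_{U_l}^\perp V_lH_l$. Apply Lemma A.2 to the perturbation of $V_l$, with $A_i=sP_{U_l}^\perp$, which has rank at least $m-B\ge B$. In particular $U_{l+1}$ is good. If $U_l$ is also good, Lemma A.3 shows that $[U_l,U_{l+1}]$ is good.

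It remains to start the induction. In part 1, $U_1=V_0H_0$ is good by Lemma A.2. In part 2, the columns of $N(U_1)$ are almost surely distinct because $N$ is injective, so $H_1$ is good by Lemma A.4. We conclude that
$$H_l\ \ (1\le l\le L)\quad\text{and}\quad[U_l,U_{l+1}]\ \ (2\le l\le L)\quad\text{are good.}\tag{A.1}$$

**Step 2: the output layer.** The vector $a$ is independent of $U_L$ and $U_{L+1}$, and $m>2B$. By Lemmas A.1 and A.3, $[U_L,U_{L+1},a]$ is good and each $|\langle a,u_{L+1,i}\rangle|$ is large.

Each $|r_i|$ is also large. In part 1 this follows from the perturbation of $a_0$. In part 2, $o$ has a density given the earlier layers, and $r_i$ is a nonzero analytic function of $o$. Hence each $|c_{L+1,i}|$ is large.

By (4.3), $U_{L+1}=(ar^\top R_{L+1}-E_{L+1})C_{L+1}^{-1}$. So $[U_L,U_{L+1},a]$ equals $[U_L,E_{L+1},a]$ times an invertible matrix of tame norm. Therefore
$$[U_L,E_{L+1}]\ \text{is good.}\tag{A.2}$$

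**Step 3: randomness unused by the forward pass.** Each weight matrix multiplies exactly one input matrix $Q$. This is $H_l$ for $V_l$, and $N(U_l)$ for $W_l$, including $W_{L+1}=a^\top$. The input depends only on earlier weights. We may therefore generate the perturbations layer by layer as
$$\Gamma=\Gamma^\circ P_Q+\Gamma'P_Q^\perp,$$
using independent standard Gaussian matrices $\Gamma^\circ$ and $\Gamma'$. Given the earlier layers, $\Gamma$ is standard Gaussian, so the law of $\Theta$ is unchanged.

Call $\Gamma'$ the *fresh part* of the weight matrix. The forward pass depends on no fresh part. The matrix $E_{l+1}$ does not depend on the fresh parts of $V_l$ and $W_l$. The matrices $\Delta_l$ and $C_l$ do not depend on the fresh part of $W_l$. By (4.3), as a function of the fresh part of $W_l$,
$$E_l=\text{constant}+sP_{U_l}^\perp\Gamma'^\top\Delta_lR_l.\tag{A.3}$$

**Step 4: the backward pass.** Suppose that $l\le L$ and $E_{l+1}$ is good. As a function of the fresh part of $V_l$,
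$$\delta_{l,i}=\text{constant}+s\,\Sigma_{l,i}P_{H_l}^\perp\Gamma'^\top e_{l+1,i}.$$
Since $P_{H_l}$ has rank at most $B$, Weyl's inequality gives $\pi_B(\Sigma_{l,i}P_{H_l}^\perp)\ge\pi_{2B}(\Sigma_{l,i})$. By Lemma A.2, $\Delta_l$ is good. Applying Lemma A.2 to (A.3) then shows that $P_{U_l}^\perp E_l$ is good, and hence so is $E_l$.

Starting from (A.2), induction shows that all $\Delta_l$ and $E_l$ with $l\le L$ are good. By Lemma A.3, $[U_2,E_2]$ is good.

If $L=3$, then $[U_3,E_4]$ is good by (A.2). If $L>3$, we are in part 1 and $m\ge3B$. Multiply (A.3) at $l=4$ by $P_{[U_3,U_4]}^\perp$, which has rank at least $B$. Lemma A.2 shows that $P_{[U_3,U_4]}^\perp E_4$ is good. Hence so are $P_{U_3}^\perp E_4$ and $[U_3,E_4]$.

Together with (A.1), this shows that every matrix in (a) and (b) is good.

**Step 5: the eigenvalues.** For $l\in\{2,3\}$, put
$$g_{l,i}=\Sigma_{l,i}^\top z_{l,i},\qquad v_{l,i}=P_{U_{l+1}}^\perp V_lg_{l,i}.$$
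Then $c_{l,i}=\rho_{l,i}^2\langle e_{l+1,i},V_lg_{l,i}\rangle$. By (A.3), as a function of the fresh part of $W_{l+1}$,
$$c_{l,i}=\text{constant}+\theta_{l,i}\,\delta_{l+1,i}^\top\Gamma'v_{l,i},\qquad\theta_{l,i}=s\rho_{l,i}^2\rho_{l+1,i}.\tag{A.4}$$

We claim that $\|v_{l,i}\|$ is large. Every entry of $z_{l,i}$ is conditionally Gaussian with standard deviation $s\|N(u_{l,i})\|$, so its absolute value is large. Hence $\|g_{l,i}\|$ is large. Write $g_{l,i}=H_l\alpha+g^\perp$, with $g^\perp$ orthogonal to the columns of $H_l$. Given the forward pass,
$$v_{l,i}=\mu+s\|g^\perp\|P_{U_{l+1}}^\perp\zeta,\qquad\mu=P_{U_{l+1}}^\perp\big(F_l\alpha+\bar V_lg^\perp\big),$$
where $\zeta$ is standard Gaussian and $\bar V_l$ is the unperturbed matrix.

Let $\tau=\max(\|\mu\|,s\|g^\perp\|)$. Since $P_{U_{l+1}}^\perp F_l=-P_{U_{l+1}}^\perp U_l$, we have
$$\|g^\perp\|\le\tau/s,\qquad\pi([U_l,U_{l+1}])\,\|\alpha\|\le(1+\|\bar V_l\|/s)\,\tau.$$
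By (A.1), $\|g_{l,i}\|$ is at most a tame multiple of $\tau$. So $\tau$ is large, and Lemma A.1 proves the claim.

The norm $\|\delta_{4,i}\|$ is large, by Step 2 if $L=3$ and by Step 4 otherwise. Thus (A.4) and Lemma A.1 show that each $|c_{3,i}|$ is large.

Finally, condition on everything except the fresh part of $W_3$. This fixes $C_3$. By (A.4), for $i\ne j$ the number $c_{2,i}c_{3,j}-c_{2,j}c_{3,i}$ is Gaussian with standard deviation
$$\big\|c_{3,j}\theta_{2,i}\,\delta_{3,i}v_{2,i}^\top-c_{3,i}\theta_{2,j}\,\delta_{3,j}v_{2,j}^\top\big\|_F\ \ge\ \pi(\Delta_3)\,|c_{3,j}|\,\theta_{2,i}\,\|v_{2,i}\|.$$
The right side is large, so every number in (c) is large in absolute value. This proves part 2. In part 1 it shows that $\kappa$ is tame, which is the required bound. ∎

### A.4 Proof of the Main Theorem and Its Corollary

Let $\Phi(\Theta)$ be the product of the Gram determinants of the matrices in (a) and (b) and of the numbers in (c). This function is real-analytic, and it is nonzero exactly when (a)–(c) hold. It suffices to find one point where $\Phi\ne0$.

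**Residual MLPs.** Set $V_l=0$ for $l>3$. These blocks then act as the identity in both passes. Proposition 5.7(2) supplies the required point, and Proposition 5.6 finishes the proof.

**Transformers.** Set $V_1=0$ and $V_l=0$ for $l>4$. Then $U_2=U_1$ and $E_1=E_2$, and only blocks 2, 3 and 4 act.

Temporarily replace attention in block 3 by the map $(\mathsf q_i,\mathsf k_i,\mathsf v_i)\mapsto\mathsf v_i$. This gives a residual MLP with three blocks, whose middle block has the identity activation and hidden width $m$. The sequence loss is analytic in $o$ and has no identically zero partial derivative. By Proposition 5.7(2), we can fix weights for which (a)–(c) hold at the middle block.

Now restore attention. Since $N(U_3)$ has rank $B$, we can choose the query and key weights so that, in every head, $\mathsf q_i=\mathsf k_i=\lambda\omega_i$ for distinct unit vectors $\omega_i$. As $\lambda\to\infty$, the attention weight of token $i$ on each $j\ne i$ is $O(e^{-c\lambda^2})$ for some $c>0$. Hence $\mathsf h_i\to\mathsf v_i$. The derivative of the attention output with respect to the values tends to the identity. Its derivative with respect to the queries and keys is $O(\lambda e^{-c\lambda^2})$.

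Since $W_3$ and $Z_3$ are $O(\lambda)$, every quantity in (a)–(c) converges to its counterpart in the residual MLP, with zero rows added to $\Delta_3$. The conditions are open, so they hold for large $\lambda$.

It remains to check the rank of $A_i$, which is always at most $B-1$. Keep the weights before block 3, set its queries to zero, and take $\mathsf v_j=N(u_{3,j})$. Then $A_i=N(U_3)-\mathsf h_i\mathbf 1^\top$ has rank at least $B-1$. So some minor of $A_i$ of order $B-1$ is a nonzero analytic function. Multiply $\Phi$ by one such minor for each $i$. The product is still a nonzero analytic function, and Proposition 5.6 applies outside its zero set. This proves Theorem 5.1. ∎

*Proof of Corollary 5.2.* Fix a step $t$ and a batch, and choose $\Theta^*$ with $\Phi(\Theta^*)\ne0$. The analytic function $\eta\mapsto\Phi(\Theta_t(\Theta^*,\eta))$ is nonzero at $\eta=0$, so it has countably many zeros. For any other $\eta$, the analytic function $\Theta_0\mapsto\Phi(\Theta_t(\Theta_0,\eta))$ is nonzero at $\Theta^*$, so its zero set is null. Take the union over the countably many steps and batches. ∎

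### A.5 Stability

*Proof of Theorem 5.4.* Let $\nu=\|\tilde G-G\|$. By Proposition 5.7(1), it suffices to show that the output error is at most $\kappa^{O_L(1)}\nu$ whenever $\nu$ is below a suitable inverse power of $\kappa$. Call an error of this size *small*.

We use Wedin's perturbation bounds (see Stewart and Sun, 1990). Suppose $A$ has rank $B$ and $\|\tilde A-A\|\le\pi_B(A)/4$, and truncate $\tilde A$ to rank $B$. Then the projectors onto the row and column spaces change by $O(\|\tilde A-A\|/\pi_B(A))$. The pseudoinverse changes by $O(\|\tilde A-A\|/\pi_B(A)^2)$.

**Steps 1–3.** Each matrix in step 1 has the form $A_1A_2^\top$ with $\pi(A_1),\pi(A_2)\ge\kappa^{-O(1)}$. So all five projectors have small error.

Let $\tilde Y'$ be the basis chosen in the noisy run. We compare this run with the exact run started from $Y'=P_{\mathcal U'}\tilde Y'$, which is allowed because Appendix A.1 applies to any basis. The difference $Y'-\tilde Y'$ is small, and the singular values of $Y'$ lie in $[1/2,1]$. Hence $\|S\|,\|S^{-1}\|\le\kappa^{O(1)}$.

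For matrices $A,A'$ with $B$ columns,
$$\pi_B(P_{A'}^\perp P_A)\ge\pi([A,A'])/\|A\|.$$
Together with the formulas in Appendix A.1, this shows that every matrix inverted or pseudoinverted in steps 2–4 has rank $B$ and $\pi_B\ge\kappa^{-O(1)}$ in the exact run. Therefore $\hat E$, $w$ and $MM'^{-1}$ have small error.

**Step 4.** After conjugation by $S$, the computed matrix $MM'^{-1}$ becomes $\Lambda+\Psi$, where $\Lambda=C_2C_3^{-1}$ and $\Psi$ is small. The diagonal entries of $\Lambda$ are separated by at least $\kappa^{-3}$. The Gershgorin discs are therefore disjoint, and each contains one eigenvalue. That eigenvalue is real, because the matrix is real.

Let $(\lambda,v)$ be the eigenpair belonging to the $i$-th disc. The equation $(\Lambda-\lambda I)v=-\Psi v$ gives
$$|v_j|\le2\kappa^3\|\Psi\|\,\|v\|\qquad(j\ne i).$$
In these coordinates the normalization is $\mathbf 1^\top v=1$, up to a small error in $\mathbf 1$. So $v$ differs from the $i$-th coordinate vector by a small error. Consequently $T$, $U_3$ and $E_3$ have small error.

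**Steps 5–6.** These steps consist of $O(L)$ stages, each with local Lipschitz constant $\kappa^{O_L(1)}$. For the pseudoinverses this follows from (a). For $\sigma'$ it holds because every pre-activation has size at least $1/\kappa$ and keeps its sign. For the final division it holds because $\|j_i\|=\|e_{1,i}\|/|r_i|\ge\kappa^{-2}$. The inputs and labels therefore have small error. ∎

## B Alternative Method for Plain Networks

In a plain network, the differential equation $\tanh'=1-\tanh^2$ supplies the two quadratic forms.

*Proof of Theorem 5.5.* Let $H=\tanh(W_1X+b_1\mathbf 1^\top)$. Let $\Delta_l$ be the derivative of the loss with respect to the pre-activations of layer $l$, and put $\Xi=W_2^\top\Delta_2$. Then
$$\nabla_{W_1}=\Delta_1X^\top,\qquad W_2^\top\nabla_{W_2}=\Xi H^\top,\qquad W_2^\top\nabla_{b_2}=\Xi\mathbf 1,$$
$$\delta_{1,i}=\xi_i-\xi_i\circ h_i\circ h_i.\tag{B.1}$$
Set $n=B+B^2(B+1)/2$, and consider the following condition.

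$(\ast)$ *The $n$ vectors $\xi_i$ and $\xi_i\circ h_j\circ h_{j'}$, with $j\le j'$, are linearly independent.*

**Recovery under $(\ast)$.** The condition implies that $\Xi$, $H$ and $\Delta_1$ have rank $B$. Any rank factorization $\Xi H^\top=\hat\Xi\hat H^\top$ therefore has $\hat H=HS$ and $\hat\Xi=\Xi S^{-\top}$ for some invertible $S$. Since $X$ has rank $B$, the gradient also reveals the column space of $\Delta_1$. By (B.1), we thus know
$$\mathcal S=\operatorname{span}\{\xi_i,\ \xi_i\circ h_i\circ h_i:\ i\le B\}.$$

Solve the following linear system for symmetric $B\times B$ matrices $T_1,\dots,T_B$:
$$\sum_j\hat\xi_j\circ\operatorname{diag}(\hat HT_j\hat H^\top)\in\mathcal S.$$
The left side equals $\sum_i\xi_i\circ\operatorname{diag}(H\tilde T_iH^\top)$, where $\tilde T_i=\sum_j(S^{-\top})_{ij}\,ST_jS^\top$. By $(\ast)$, it lies in $\mathcal S$ exactly when each $\tilde T_i$ is supported on the entry $(i,i)$. Hence the matrices that occur in solutions span
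$$\{S^{-1}CS^{-\top}:\ C\text{ diagonal}\}.$$

Draw independent Gaussian elements $M,M'$ of this space. Almost surely $M'$ is invertible and $MM'^{-1}$ has distinct eigenvalues. Its eigenvectors, normalized with $w=\hat\Xi^\dagger\Xi\mathbf 1=S^\top\mathbf 1$, give $S^{-1}$ as in Appendix A.1. We obtain $H$ and $\Xi$, then $\Delta_1$ from (B.1), and then $X^\top=\Delta_1^\dagger\nabla_{W_1}$. The labels follow as in step 6 of Algorithm 1, with the first pre-activations in place of $U_1$.

**Condition $(\ast)$ holds almost everywhere.** By analyticity, one example suffices. The $n$ monomials in $(\ast)$ are linearly independent functions of $(\xi,h)\in\mathbb R^B\times(-1,1)^B$. Choose $n$ points at which their evaluation matrix is nonsingular. We will realize these points as the first $n$ rows of $(\Xi,H)$.

Choose the remaining $m-n\ge B$ rows of $H$ in $(-1,1)^B$ so that they have rank $B$. Since $X$ has rank $B$, some $W_1$ realizes this $H$. Since $H$ has rank $B$, the second layer's pre-activation matrix $Z_2$ can be chosen freely. Choose it so that $\tanh'(Z_2)$ has rank $B$.

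Let the rest of the network sum the neurons of the second layer and pass this sum through a chain of single neurons with unit weights. Choose the output bias so that no residual is zero. Then $\Delta_2$ equals $\tanh'(Z_2)$ times an invertible diagonal matrix, so it has rank $B$.

Finally, replace $W_2$ by $W_2+\Lambda$ with $\Lambda H=0$. This changes neither the forward pass nor $\Delta_2$. The first $n$ columns of $\Lambda$ can be arbitrary, because the last $m-n$ rows of $H$ have rank $B$ and the other columns of $\Lambda$ can compensate. Since $\Delta_2$ has rank $B$, the first $n$ rows of $\Xi=(W_2+\Lambda)^\top\Delta_2$ can take the prescribed values. This gives $(\ast)$.

The claim about training follows from the proof of Corollary 5.2, with $\Phi$ the Gram determinant of the vectors in $(\ast)$. ∎
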